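\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}

\title{Standard and weighted entropies of a Beta posterior:\\ a short proof of their asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior law of a success probability after $x$ successes in $n$ trials, under a uniform prior. Kelbert and Mozgunov showed that for $x=\lfloor\alpha n\rfloor$ and $x=\lfloor n^\beta\rfloor$ the standardized posterior converges to the Gaussian law weakly, in differential entropy and in Kullback--Leibler divergence. We derive all of these statements from one elementary inequality and dominated convergence, assuming only that $x$ and $n-x$ tend to infinity. The proof uses no Stirling formula, special function or earlier limit theorem.

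The same inequality gives their asymptotics of the weighted Shannon and R\'enyi entropies. On the scale of the posterior the weight becomes an exponential tilt, which shifts the Gaussian limit. This shift accounts for the extra constants.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that the success probability of a coin is drawn uniformly from $[0,1]$, and that $n$ tosses of the coin give $x=x(n)$ successes. Given these data, the success probability is a random variable (RV) $Z^{(n)}$ with probability density function (PDF)
\begin{equation}
f^{(n)}(p)=(n+1)\binom nx p^x(1-p)^{n-x},\qquad 0<p<1.
\label{pdf}
\end{equation}
For $0<x<n$ we write, suppressing the dependence on $n$,
\[
a=\frac xn,\qquad \sigma=\sqrt{\frac{a(1-a)}n},\qquad
\varepsilon=\frac1{\sqrt{\min(x,n-x)}}.
\]

The differential entropy of a PDF $f$ is $h(f)=-\int f\log f$. An affine map of slope $\lambda\ne0$, applied to the RV, adds $\log|\lambda|$ to it. Let $\bar Z$ denote a standard Gaussian RV and $\varphi$ its PDF. The Kullback--Leibler divergence $\mathbb D(f\|\varphi)=\int f\log(f/\varphi)$ can be written as
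\begin{equation}
\mathbb D(f\|\varphi)=-h(f)+\frac12\log(2\pi)+\frac12\int_\R t^2f(t)\dd t.
\label{kl}
\end{equation}

\textit{The first part} of this note (Section 2) concerns the three regimes considered by Kelbert and Mozgunov \cite{KM}:
\begin{enumerate}
\item $x=\lfloor\alpha n\rfloor$, $0<\alpha<1$, with centring $\mu_n=\alpha$ and scale $s_n=\sqrt{\alpha(1-\alpha)/n}$;
\item $x=\lfloor n^\beta\rfloor$, $0<\beta<1$, with centring $\mu_n=n^{\beta-1}$ and scale $s_n=n^{\beta/2-1}$;
\item $x$ or $n-x$ is constant.
\end{enumerate}
Their main limit theorem \cite[Theorems 1 and 2]{KM} says that in cases 1 and 2 the RV $(Z^{(n)}-\mu_n)/s_n$ converges to $\bar Z$ weakly, in entropy and in divergence. They use the saddle point method in case 1 and the method of moments, with hypergeometric polynomials, in case 2. The entropy is then computed separately from expansions of the Gamma and digamma functions.

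The closest later work known to us is that of Cardone, Dytso and Rush \cite{CDR} on order statistics; note that $Z^{(n)}$ is distributed as a uniform order statistic. Their Lemma 2 expresses its entropy through factorials and harmonic numbers and inserts the asymptotic series of both. As in \cite{KM}, the answer appears after terms of order $n\log n$ cancel. Another route is to prove weak convergence first and strengthen it by a general theorem on log-concave laws, such as \cite[Proposition 2]{CS} or \cite[Corollary 8]{MM}. The passage to the limit in the entropy then rests on that theorem. For posteriors in general parametric models, see Clarke \cite{Clarke}.

We use none of these results. We divide the PDF by its maximum \emph{before} integrating, so that the large terms never arise. The logarithm of this ratio satisfies the two-sided bound (\ref{key}), which supplies both a pointwise limit and an integrable majorant. Weak convergence, entropy and divergence are then obtained together, in cases 1 and 2 at once.

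Rescaling at the maximum is Laplace's method. Its combination with dominated convergence is familiar from short proofs of Stirling's formula \cite{Patin,Lou,Conrad}, and we borrow it from there. Obtaining the normalizing constant as the limit of an integral is also standard in proofs of the Bernstein--von Mises theorem. Our point is that, given (\ref{key}), the entropies require nothing more.

\textit{The second part} (Section 3) concerns the weighted Shannon and R\'enyi entropies
\[
h^\phi(f)=-\int\phi f\log f,\qquad
H^\phi_\nu(f)=\frac1{1-\nu}\log\int\phi f^\nu\quad(\nu>0,\ \nu\ne1).
\]
As in \cite{KM}, a frequency $\gamma\in[0,1]$ is emphasized by the weight
\begin{equation}
\phi(p)=\Lambda\,p^{\gamma\sqrt n}(1-p)^{(1-\gamma)\sqrt n},
\qquad\text{with $\Lambda$ fixed by }\int_0^1\phi f^{(n)}=1.
\label{weight}
\end{equation}
The asymptotics were found in \cite[Proposition 1 and Theorem 4]{KM} by further Gamma and digamma expansions; see also \cite{KM2}, and \cite{MJ} for an application to clinical trials. We deduce them from (\ref{key}) and one Gaussian integral. The leading terms of the Tsallis entropy and the Fisher information follow as by-products. The lower-order Fisher terms and the weighted inequalities of \cite{KM} are separate results and are not treated here.

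\section{Asymptotics of the Shannon entropy}

\begin{theorem}\label{main}
Suppose that $x\to\infty$ and $n-x\to\infty$. Let $\mu_n\in\R$ and $s_n>0$ satisfy
\begin{equation}
\lambda_n:=\frac\sigma{s_n}\to1,\qquad m_n:=\frac{a-\mu_n}{s_n}\to0,
\label{norming}
\end{equation}
and let $\tilde f^{(n)}$ be the PDF of $\tilde Z^{(n)}=(Z^{(n)}-\mu_n)/s_n$. Then, as $n\to\infty$,

\textbf{(a)} $\tilde Z^{(n)}\Rightarrow\bar Z$;

\textbf{(b)} $h(\tilde f^{(n)})\to\frac12\log(2\pi e)$;

\textbf{(c)} $\mathbb D(\tilde f^{(n)}\|\varphi)\to0$.
\end{theorem}

In cases 1 and 2 we have $s_n\sim\sigma$, $|a-\mu_n|\le1/n$ and $ns_n\to\infty$. So (\ref{norming}) holds, and the theorem contains Theorems 1 and 2 of \cite{KM}.

\begin{proof}
Put $u=\sigma/a$ and $v=\sigma/(1-a)$. Both are at most $\varepsilon$, since $u^2=(1-a)/x$ and $v^2=a/(n-x)$. The RV $T=(Z^{(n)}-a)/\sigma$ takes values in $J=(-1/u,1/v)$. Its PDF there is $e^{-V}/C$, where
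\[
V(t)=\log\frac{f^{(n)}(a)}{f^{(n)}(a+\sigma t)},\qquad C=\int_Je^{-V(t)}\dd t.
\]
The logarithmic derivative of (\ref{pdf}) is $n(a-p)/(p(1-p))$. Substituting $p=a+\sigma s$ gives
\begin{equation}
V(t)=\int_0^t\frac{s\dd s}{(1+us)(1-vs)}.
\label{V}
\end{equation}
The two factors in the denominator are positive. One lies in $[1-\varepsilon|t|,1]$ and the other in $[1,1+\varepsilon|t|]$. Hence
\begin{equation}
\frac{t^2}{2(1+\varepsilon|t|)}\le V(t)\le\frac{t^2}{2(1-\varepsilon|t|)},
\label{key}
\end{equation}
where the lower bound holds on all of $J$ and the upper bound for $|t|<1/\varepsilon$.

Since $\varepsilon\to0$, each real $t$ eventually belongs to $J$, and $V(t)\to t^2/2$. For $\varepsilon\le1$ the lower bound gives $V\ge0$ and $V\ge(|t|-1)/2$. As $Ve^{-V}\le e^{-V/2}$, the functions $e^{-V}$, $Ve^{-V}$ and $t^2e^{-V}$, extended by zero outside $J$, are all at most $(1+t^2)e^{(1-|t|)/4}$. Dominated convergence now yields
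\begin{equation}
C\to\sqrt{2\pi},\qquad \E\,b(T)\to\E\,b(\bar Z),\qquad
\E V(T)\to\frac12,\qquad \E T^2\to1
\label{limits}
\end{equation}
for every bounded continuous function $b$. It remains to use $\tilde Z^{(n)}=\lambda_nT+m_n$.

\textbf{(a)} By (\ref{limits}), $T\Rightarrow\bar Z$, and so $\tilde Z^{(n)}\Rightarrow\bar Z$.

\textbf{(b)} We have $h(\tilde f^{(n)})=\log\lambda_n+\log C+\E V(T)\to\frac12\log(2\pi e)$.

\textbf{(c)} The second moment of $\tilde Z^{(n)}$ tends to $1$, so the claim follows from (b) and (\ref{kl}).
\end{proof}

\begin{remark}
Part (b) does not involve $m_n$, so it holds whenever $x\sim\alpha n$ or $x\sim n^\beta$. Parts (a) and (c) do need the centring condition: with $x=\lfloor\alpha n+n^{2/3}\rfloor$ and $\mu_n=\alpha$ we would have $m_n\to\infty$. Note also that the proof works for non-integer $x$, if (\ref{pdf}) is read as the Beta$(x+1,n-x+1)$ PDF.
\end{remark}

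The theorems of \cite{KM} state no rate, but their proof in case 1 gives errors $O(1/n)$. One more term in (\ref{V}) recovers this. The next proposition is not used elsewhere.

\begin{proposition}
If $x\to\infty$ and $n-x\to\infty$, then $h(f^{(n)})=\frac12\log(2\pi e\sigma^2)+O(\varepsilon^2)$. In case 1 the errors in Theorem \ref{main}(b),(c) are $O(1/n)$.
\end{proposition}

\begin{proof}
For $|t|\le1/(2\varepsilon)$, formulas (\ref{V}) and (\ref{key}) give
\[
V(t)=\frac{t^2}2+\frac{v-u}3\,t^3+O(\varepsilon^2t^4),\qquad V(t)\ge\frac{t^2}3.
\]
Let $F(r)$ be $e^{-r}$ or $re^{-r}$. Then $F$, $F'$ and $F''$ are $O(e^{-r/2})$ for $r\ge0$. On the same interval of $t$, Taylor's formula gives
\[
F(V(t))=F(t^2/2)+\frac{v-u}3\,t^3F'(t^2/2)+O\big(\varepsilon^2(t^4+t^6)e^{-t^2/6}\big).
\]
The middle term is odd in $t$. Outside this interval, $F(V(t))$ and $F(t^2/2)$ are $O(e^{-|t|/4})$. Therefore $\int_Jt^kF(V)\dd t-\int_\R t^kF(t^2/2)\dd t$ is $O(\varepsilon^2)$ for $k=0,2$ and $O(\varepsilon)$ for $k=1$. So $C$, $\E V(T)$ and $\E T^2$ are within $O(\varepsilon^2)$ of their limits, and $\E T=O(\varepsilon)$.

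The first claim follows from $h(f^{(n)})=\log(\sigma C)+\E V(T)$. In case 1, each of $\varepsilon^2$, $\lambda_n-1$ and $m_n^2$ is $O(1/n)$. Thus the entropy and the second moment of $\lambda_nT+m_n$ are within $O(1/n)$ of their limits, and (\ref{kl}) gives the rest.
\end{proof}

Case 3, which is \cite[Theorem 3]{KM}, also follows from dominated convergence.

\begin{theorem}
Let $x=c$ or $n-x=c$, where $c\ge0$ is a fixed integer, and let $g_n$ be the PDF of $nZ^{(n)}$. Then, with $\gamma_E$ denoting Euler's constant,
\[
\lim_{n\to\infty}h(g_n)=c+1+\log c!-c\Big(\sum_{j=1}^c\frac1j-\gamma_E\Big).
\]
\end{theorem}

\begin{proof}
Reflection preserves entropy, so we may take $x=c$. For $0<t<n$,
\[
g_n(t)=\frac{n+1}{n^{c+1}}\binom nc\,t^c\Big(1-\frac tn\Big)^{n-c}.
\]
This tends to $g(t)=t^ce^{-t}/c!$ and is at most $2t^ce^{-t/2}$ when $n\ge2c$. Since $|y\log y|\le\sqrt y+y^2$, dominated convergence gives
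\[
h(g_n)\to h(g)=\log c!+c+1-c\,\ell_c,\qquad
\ell_c=\frac1{c!}\int_0^\infty t^ce^{-t}\log t\dd t.
\]
Finally $\ell_0=-\gamma_E$, and integration by parts gives $\ell_c=\ell_{c-1}+1/c$.
\end{proof}

\section{Asymptotics of the weighted entropies}

We keep the notation $u,v,J,T,V,C$ from the proof of Theorem \ref{main}.

\begin{theorem}\label{weighted}
Consider either of the following settings:

\textbf{(a)} $x\to\infty$, $n-x\to\infty$, $\phi\equiv1$ and $\delta=0$;

\textbf{(b)} $x/n\to\alpha\in(0,1)$, $\phi$ is given by (\ref{weight}) and $\delta=(\gamma-\alpha)/\sqrt{\alpha(1-\alpha)}$.

\noindent Then, for every $\nu>0$ with $\nu\ne1$,
\begin{align}
\lim_{n\to\infty}\Big[h^\phi(f^{(n)})-\frac12\log(2\pi e\sigma^2)\Big]&=\frac{\delta^2}2,
\label{ws}\\
\lim_{n\to\infty}\Big[H_\nu^\phi(f^{(n)})-\frac12\log(2\pi\sigma^2)\Big]&=-\frac{\log\nu}{2(1-\nu)}+\frac{\delta^2}{2\nu}.
\label{wr}
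\end{align}
Moreover, $H_\nu^\phi(f^{(n)})\to h^\phi(f^{(n)})$ as $\nu\to1$ with $n$ fixed.
\end{theorem}

Here $\sigma^2=x(n-x)/n^3$, which in setting (b) may be replaced by $\alpha(1-\alpha)/n$. So the theorem contains Proposition 1 and Theorem 4 of \cite{KM}.

\begin{proof}
Put
\[
W(t)=\log\frac{\phi(a+\sigma t)}{\phi(a)},\qquad M(\nu)=\int_Je^{W-\nu V}\dd t.
\]
At $p=a+\sigma t$ we have $f^{(n)}(p)=e^{-V(t)}/(\sigma C)$. The probability measure $\phi f^{(n)}\dd p$ becomes $e^{W-V}\dd t/M(1)$. Integrating $-\log f^{(n)}$ and $(f^{(n)})^{\nu-1}$ against it gives
\begin{equation}
\begin{aligned}
h^\phi(f^{(n)})&=\log(\sigma C)+\frac1{M(1)}\int_JVe^{W-V}\dd t,\\
H^\phi_\nu(f^{(n)})&=\log(\sigma C)+\frac1{1-\nu}\log\frac{M(\nu)}{M(1)}.
\end{aligned}
\label{exact}
\end{equation}

In setting (a), $W=0$, and we put $\delta_n=0$. In setting (b),
\[
W(t)=\sqrt n\,\big[\gamma\log(1+ut)+(1-\gamma)\log(1-vt)\big],\qquad
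\delta_n:=W'(0)=\frac{\gamma-a}{\sqrt{a(1-a)}}\to\delta,
\]
and $u,v=O(n^{-1/2})$. Since $\log(1+y)\le y$, and $\log(1+y)=y+O(y^2)$ near $0$, in both settings $W(t)\le\delta_nt$ and $W(t)\to\delta t$.

Fix $\nu>0$ (allowing $\nu=1$), an integer $k\ge0$ and $K>|\delta|$, and let $\eta=\nu/(8K)$. For large $n$ we have $|\delta_n|\le K$ and $\varepsilon\le\eta$. Then (\ref{key}) gives
\begin{equation}
V^ke^{W-\nu V}\le A\,e^{W-\nu V/2}\le A\exp\Big(K|t|-\frac{\nu t^2}{4(1+\eta|t|)}\Big),
\label{major}
\end{equation}
with $A$ depending only on $k$ and $\nu$. The last exponent is asymptotic to $-K|t|$ as $|t|\to\infty$, so the right side is integrable. By dominated convergence and completion of the square,
\[
M(\nu)\to\int_\R e^{\delta t-\nu t^2/2}\dd t=\sqrt{\frac{2\pi}\nu}\;e^{\delta^2/(2\nu)},
\]
\[
\frac1{M(1)}\int_JVe^{W-V}\dd t\to\frac12\,\E(\bar Z+\delta)^2=\frac{1+\delta^2}2.
\]
Inserting these limits and $C\to\sqrt{2\pi}$ into (\ref{exact}) proves (\ref{ws}) and (\ref{wr}).

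For fixed $n$, the interval $J$ and the function $e^W$ are bounded, and $0\le Ve^{-\nu V}\le1$ for $\nu\ge1/2$. So we may differentiate under the integral to get $M'(1)=-\int_JVe^{W-V}\dd t$. Hence the second line of (\ref{exact}) tends to the first as $\nu\to1$.
\end{proof}

\begin{remark}
The weighted Tsallis entropy $S_q^\phi(f)=(1-\int\phi f^q)/(q-1)$ is a function of $H_q^\phi(f)$, and (\ref{wr}) is equivalent to
\[
1+(1-q)S_q^\phi(f^{(n)})\sim\frac{(2\pi\sigma^2)^{(1-q)/2}}{\sqrt q}\exp\frac{(1-q)\delta^2}{2q}.
\]
For $0<q<1$ both sides tend to zero, so their difference does too. This is the form stated in \cite[Theorem 5]{KM}. For $q>1$ that statement should be read as a limit of the ratio, because the difference can diverge. For example, let $\phi\equiv1$, $q=2$ and $x=\lfloor\sqrt n\rfloor$. Stirling's series, which we use only in this example, gives
\[
\int_0^1(f^{(n)})^2=\frac{(n+1)^2\binom nx^2}{(2n+1)\binom{2n}{2x}}
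=\frac1{\sqrt{4\pi\sigma^2}}\Big(1-\frac1{8x}+O(1/n)\Big),
\]
so the difference has order $n^{1/4}$.
\end{remark}

The shift by $\delta$ also explains the leading term in \cite[Theorem 6]{KM}.

\begin{proposition}
Let $x=\alpha n$, with $\alpha\in(0,1)$ a real parameter. In either setting of Theorem \ref{weighted}, the weighted Fisher information satisfies
\[
I^\phi(\alpha):=\int_0^1\phi f^{(n)}\Big(\frac\partial{\partial\alpha}\log f^{(n)}\Big)^2\dd p
\sim\frac{(1+\delta^2)\,n}{\alpha(1-\alpha)}.
\]
\end{proposition}

\begin{proof}
The score is $n\log\frac p{1-p}$ minus its mean under $f^{(n)}$. At $p=\alpha+\sigma t$ it equals $n(u+v)\big(L(t)-\E L(T)\big)$, where
\[
L(t)=\frac1{u+v}\log\frac{1+ut}{1-vt}=\int_0^t\frac{{\rm d}s}{(1+us)(1-vs)},\qquad
n^2(u+v)^2=\frac n{\alpha(1-\alpha)}.
\]
For each $t$ we have $L(t)\to t$. If $\varepsilon\le1/2$, the integrand is at most $2$ for $|s|\le1$ and at most $|V'(s)|$ for $|s|\ge1$, so $|L|\le2+V$. The majorant (\ref{major}) therefore applies. With $W=0$ it gives $\E L(T)\to0$, and then
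\[
\frac{\alpha(1-\alpha)}n\,I^\phi(\alpha)=\frac1{M(1)}\int_J\big(L-\E L(T)\big)^2e^{W-V}\dd t
\to\E(\bar Z+\delta)^2=1+\delta^2.\qedhere
\]
\end{proof}

\end{document}
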